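# Approximation Guarantees for Policy Gradient Methods Beyond Aggregated States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russo (2023) proved that, with a state-aggregated representation of error $\epsilon$, every stationary point of the policy gradient objective has per-period regret at most $2\epsilon$. For other representations, known bounds on stationary points multiply the error by the effective horizon and by a distribution mismatch coefficient. This paper removes the restriction to aggregation in two ways. For every linear architecture, stationary points over softmax policies have regret at most $C\epsilon$, where $C$ is finite and depends on the features alone. We identify the best possible $C$. For an arbitrary architecture, linear or not, the bound $2\epsilon$ holds once the method may also move in directions that replace only clearly inferior actions. There the maximal error can be relaxed to a tail average, and the mismatch coefficient need only affect the running time. Two lower bounds show why such directions are needed.

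## 1 Introduction

Large control problems are solved with approximate representations, so it matters how much an algorithm amplifies their errors. Policy gradient methods ascend the expected reward itself, and one may hope that they amplify errors very little.

Russo (2023) confirmed this for state aggregation. Suppose that the state-action value function of each aggregated policy varies by at most $\epsilon_\phi$ within a segment of the partition. Then every stationary point has per-period regret at most $2\epsilon_\phi$. General theory for stationary points gives much less (Kakade and Langford, 2002; Scherrer and Geist, 2014; Bhandari and Russo, 2024). Its bounds have the form
$$
\text{regret}\ \le\ \frac{\kappa}{1-\gamma}\,\big(\text{approximation error}+\text{stationarity gap}\big), \tag{1}
$$
where $\gamma$ is the discount factor and $\kappa$ measures distribution mismatch. Russo left the extension to other representations open, noting that a linear model cannot be adjusted in one region without changing it elsewhere.

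This paper gives two extensions, each containing Russo's theorem as a special case.

The first keeps the objective and the notion of stationarity. Theorem 3 shows that for any linear architecture $\mathcal F$, stationary points have regret at most $C(\mathcal F)\epsilon$, whatever the discount factor or mismatch coefficient. The constant is optimal for each architecture. It is at most $2$ for aggregation and at most $k+1$ for $k$ controllers that each use their own partition. With two actions it has an exact combinatorial formula.

The second recovers the constant $2$ for every architecture. A Frank–Wolfe policy gradient step moves toward a greedy policy at all states. We also let it move toward a *switch*, which replaces an action only when some function in $\mathcal F$ rates it below the best action by more than a threshold. Theorem 6 then replaces (1) by
$$
\text{regret}\ \le\ 2\times\text{approximation error}+\frac{\kappa}{1-\gamma}\times\text{stationarity gap}. \tag{2}
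$$
The method fits no value function and does not need to know the error. Theorem 7 gives a sample-based guarantee.

These results have limits. The constant $C(\mathcal F)$ can be large. The switching method needs an optimization oracle and stores one function per iteration, as conservative policy iteration does. As in Russo's theorem, errors refer to the value function of the policy being assessed, and the initial distribution must be exploratory.

**Further discussion of related work.** Thresholding against misspecification is an existing idea. Weisz et al. (2022) change a policy only where a uniformly accurate value estimate certifies an improvement. With $d$ linear features and a local simulator, they obtain per-period regret $\tilde O(\sqrt d\,\epsilon)$ without a coverage assumption. Amortila et al. (2024) use a thresholded regression to keep mismatch coefficients from multiplying a maximum-norm error, and apply it to value-based learning. The switches below borrow from both works, and resemble the action modifications used to define swap regret (Blum and Mansour, 2007). What is new here is that first-order stationarity of the true objective suffices, with the sharp constant and a weaker measure of error.

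Agarwal et al. (2021) bound the regret of natural policy gradient iterates by a transfer error; see also Agarwal et al. (2020). That is the error of an on-policy least-squares fit under another distribution, and it can far exceed the error of the best approximation. The bounds here use the best approximation and cover every stationary point. DeWeese and Qu (2026) address poor local optima in a different way, through multi-step gradients.

## 2 Problem formulation

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, rewards $r$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Let $\Pi$ be the set of stationary randomized policies. A policy $\pi$ has transition matrix $P_\pi$ and value functions $V_\pi$ and $Q_\pi$. Fix an optimal policy $\pi^*$, with value function $V^*$.

For $x,y\in\mathbb R^{\mathcal S\times\mathcal A}$ and a distribution $w$ on states, write
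$$
x(s,\pi)=\sum_a\pi(s,a)x(s,a),\qquad \langle x,y\rangle_w=\sum_{s,a}w(s)x(s,a)y(s,a),\qquad \|x\|_w^2=\langle x,x\rangle_w .
$$

**Objective and occupancies.** The objective and the occupancy measure are
$$
J(\pi)=(1-\gamma)\sum_s\rho(s)V_\pi(s),\qquad \eta_\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}\ \ge\ (1-\gamma)\rho .
$$
We use the performance difference lemma (Kakade and Langford, 2002) and the policy gradient theorem (Sutton et al., 2000). For $\pi,\mu\in\Pi$, they state that
$$
J(\mu)-J(\pi)=\langle Q_\pi,\mu-\pi\rangle_{\eta_\mu},\qquad \langle\nabla J(\pi),\mu-\pi\rangle=\langle Q_\pi,\mu-\pi\rangle_{\eta_\pi}. \tag{3}
$$

**Greedy gaps.** Define the span and the gap by
$$
\operatorname{sp}x(s)=\max_ax(s,a)-\min_ax(s,a),\qquad \operatorname{gap}(x,\pi)=\max_s\big[\max_ax(s,a)-x(s,\pi)\big],
$$
and put $\|x\|_{\rm sp}=\max_s\operatorname{sp}x(s)$. The gap is subadditive and positively homogeneous in $x$, and is at most $\|x\|_{\rm sp}$. Applying the first identity in (3) with $\mu=\pi^*$ from each initial state gives
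$$
J(\pi^*)-J(\pi)\le(1-\gamma)\|V^*-V_\pi\|_\infty\le\operatorname{gap}(Q_\pi,\pi). \tag{4}
$$

## 3 Approximation architectures

An *architecture* is a nonempty set $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$. Two states lie in the same *cell* if $f(s,\cdot)=f(s',\cdot)$ for all $f\in\mathcal F$. A distribution is *covering* if it gives each cell positive mass. When $\mathcal F$ distinguishes all states, this means full support.

**Definition 1 (Approximation error).** Let $e_{\pi,f}=\operatorname{sp}(Q_\pi-f)$. The maximal error and the tail error at level $K\ge1$ are
$$
\epsilon(\pi)=\inf_{f\in\mathcal F}\max_se_{\pi,f}(s),\qquad
\epsilon_K(\pi)=\inf_{f\in\mathcal F,\ t\ge0}\Big\{t+K\,\mathbb E_{\eta_\pi}(e_{\pi,f}-t)_+\Big\}.
$$

For fixed $f$, the infimum over $t$ is the mean of $e_{\pi,f}$ over its worst $1/K$ fraction under $\eta_\pi$ (Rockafellar and Uryasev, 2000). For every $p\ge1$,
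$$
\epsilon_K(\pi)\le\epsilon(\pi),\qquad \epsilon_K(\pi)\le K^{1/p}\inf_{f\in\mathcal F}\big(\mathbb E_{\eta_\pi}e_{\pi,f}^p\big)^{1/p}. \tag{5}
$$
For the first inequality, take $t=\max_se_{\pi,f}(s)$. For the second, let $M=(K\,\mathbb E_{\eta_\pi}e_{\pi,f}^p)^{1/p}$ and $t=(1-1/p)M$. The case $M=0$ is immediate, and otherwise Young's inequality gives $(e-t)_+\le e^p/(pM^{p-1})$ for $e\ge0$.

**State aggregation.** Given a partition $\phi$, let $\mathcal Q_\phi$ and $\Pi_\phi$ be the functions and policies that depend on the state only through its segment. Let $\epsilon_\phi$ be the largest value of $|Q_\pi(s,a)-Q_\pi(s',a)|$ over $\pi\in\Pi_\phi$, actions $a$, and states $s,s'$ in one segment.

For $\mathcal F=\mathcal Q_\phi$, the cells are the segments. Approximating $Q_\pi(\cdot,a)$ on each segment by the midpoint of its range shows that $\epsilon(\pi)\le\epsilon_\phi$ for $\pi\in\Pi_\phi$. The result to be extended is the following.

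**Theorem 1 (Earlier result of Russo, 2023).** *Suppose $\rho$ gives each segment positive mass. If $\pi\in\Pi_\phi$ satisfies $\langle\nabla J(\pi),\mu-\pi\rangle\le0$ for all $\mu\in\Pi_\phi$, then $J(\pi^*)-J(\pi)\le(1-\gamma)\|V^*-V_\pi\|_\infty\le2\epsilon_\phi$.*

## 4 Approximation via policy gradient with linear architectures

In this section $\mathcal F=\{\theta^\top\psi\}$ is the linear span of features $\psi(s,a)$. Let $\pi_f(s,a)\propto e^{f(s,a)}$, and let $\Pi_{\mathcal F}$ be the closure of $\{\pi_f:f\in\mathcal F\}$. For $\mathcal F=\mathcal Q_\phi$ this is $\Pi_\phi$. The closure matters because maximizers often give some actions zero probability.

**Convergence to stationary points.** The set $\Pi_{\mathcal F}$ need not be convex, so we use the standard local form of stationarity.

**Definition 2.** A policy $\pi\in\Pi_{\mathcal F}$ is a *stationary point* of $J$ on $\Pi_{\mathcal F}$ if $\langle\nabla J(\pi),\mu-\pi\rangle\le o(\|\mu-\pi\|_2)$ as $\mu\to\pi$ within $\Pi_{\mathcal F}$.

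On a convex set this is the condition in Theorem 1. It holds at every local maximum, and at the limit points of idealized projected gradient ascent. Let $L$ be a Lipschitz constant of $\nabla J$ on $\Pi$.

**Lemma 2.** *Let $0<\alpha\le1/L$ and $\pi_0\in\Pi_{\mathcal F}$. Let $\pi_{k+1}$ be any Euclidean projection of $\pi_k+\alpha\nabla J(\pi_k)$ onto $\Pi_{\mathcal F}$. Then every limit point of $(\pi_k)$ is stationary.*

*Proof.* The function
$$
M(\pi)=\max_{\mu\in\Pi_{\mathcal F}}\Big\{\langle\nabla J(\pi),\mu-\pi\rangle-\tfrac1{2\alpha}\|\mu-\pi\|_2^2\Big\}
$$
is continuous and nonnegative on $\Pi_{\mathcal F}$. The maximum at $\pi_k$ is attained by $\pi_{k+1}$, so smoothness gives $J(\pi_{k+1})-J(\pi_k)\ge M(\pi_k)$. Since $J$ is bounded, $M$ vanishes at each limit point, which implies stationarity. ∎

**Quality of stationary points.** For $f\in\mathcal F$ and covering $w$, define
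$$
B_{w,f}(x,y)=\sum_sw(s)\operatorname{Cov}_{a\sim\pi_f(s)}\big(x(s,a),y(s,a)\big).
$$
Following Sutton et al. (2000), call $h\in\mathcal F$ a *compatible fit* of $y$ if $B_{w,f}(g,y-h)=0$ for all $g\in\mathcal F$. This is a least-squares fit, so it exists. Since $w$ is covering, it is unique up to a function of the state alone. Set
$$
C(\mathcal F)=\sup\big\{\operatorname{gap}(y-h,\pi_f):\ f\in\mathcal F,\ w\text{ covering},\ \|y\|_{\rm sp}\le1,\ h\text{ a compatible fit of }y\big\}.
$$
This number involves no rewards, transitions or discount factor.

**Theorem 3 (Linear architectures).** *For every linear architecture, $C(\mathcal F)<\infty$. If $\rho$ is covering and $\pi$ is a stationary point of $J$ on $\Pi_{\mathcal F}$, then*
$$
J(\pi^*)-J(\pi)\le(1-\gamma)\|V^*-V_\pi\|_\infty\le C(\mathcal F)\,\epsilon(\pi).
$$
*Conversely, for every $\gamma$ and every $c<C(\mathcal F)$, some MDP with covering $\rho$ has $\epsilon(\mu)\le1$ for all $\mu\in\Pi$ and has a stationary point with $(1-\gamma)\|V^*-V_\pi\|_\infty>c$.*

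To evaluate the constant, call the vectors $\psi(s,a)-\psi(s,b)$ *feature differences*. Let $\chi$ be the largest $\ell_1$ norm of the coefficients when one feature difference is written as a combination of linearly independent feature differences. It is a maximum over a finite set.

**Proposition 4 (Value of the constant).**

1. *Always $C(\mathcal F)\le1+\chi$.*
2. *Suppose $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_k$, and $\mathcal F$ consists of all sums $\sum_{l=1}^kq_l(\phi_l(s),a_l)$ for given partitions $\phi_1,\dots,\phi_k$. Then $C(\mathcal F)\le k+1$.*
3. *Suppose $\mathcal A=\{0,1\}$, and the vectors $x_s=\psi(s,1)-\psi(s,0)$ are nonzero and form a linearly dependent family. Then $C(\mathcal F)=1+\chi\ge2$. It equals $2$ exactly when each $x_s$ is, up to sign, a member of one fixed linearly independent set.*

Part 2 with $k=1$ gives Theorem 1. For larger $k$ it covers decentralized control, with a constant independent of the numbers of segments and actions. Part 3 says that, under its assumptions, only aggregation has constant $2$, up to exchanging the action labels at some states.

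Part 1 gives $C(\mathcal F)\le m$ when state-action pairs are aggregated into $m$ groups. It gives the same bound for two-action tile coding with two tilings and $m$ tiles in total. In both cases the feature differences are edges of a graph on $m$ vertices, bipartite for tile coding, and the coefficients are $\pm1$ along a path.

**Proof of Theorem 3.** We first prove the proposition, which includes finiteness.

*Proof of Proposition 4.* Let $h$ be a compatible fit of $y$, where $\|y\|_{\rm sp}\le1$. Then $\operatorname{gap}(y-h,\pi_f)\le1+\|h\|_{\rm sp}$.

*Part 1.* For $j=(s,a,b)$ with $a>b$, put
$$
x_j=\psi(s,a)-\psi(s,b),\qquad y_j=y(s,a)-y(s,b),\qquad \omega_j=w(s)\pi_f(s,a)\pi_f(s,b).
$$
The fit $h=\theta^\top\psi$ minimizes $\sum_j\omega_j(y_j-\theta^\top x_j)^2$. If all $x_j$ vanish, there is nothing to prove. Otherwise take coordinates on their span. The vectors with $\omega_j>0$ span it, because $w$ is covering.

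Cramer's rule and the Cauchy–Binet formula give the classical identity (see Ben-Tal and Teboulle, 1990)
$$
\theta=\sum_I\lambda_IX_I^{-1}y_I,\qquad \lambda_I\propto\det(X_I)^2\prod_{j\in I}\omega_j,\qquad\sum_I\lambda_I=1. \tag{6}
$$
Here $I$ ranges over index sets of bases, and $X_I$ has rows $x_j^\top$ for $j\in I$. Each term satisfies $|x_j^\top X_I^{-1}y_I|\le\chi$ for every $j$. Hence $\|h\|_{\rm sp}\le\chi$.

*Part 2.* Draw $S\sim w$ and $A\sim\pi_f(S)$. Given $S$, the components of $A$ are independent, and the law of $A_l$ depends only on $\phi_l(S)$. Define
$$
q_l(i,b)=\mathbb E\big[y(S,A)\mid\phi_l(S)=i,\ A_l=b\big].
$$
For any $g$ depending only on $(\phi_l(s),a_l)$, these independence properties give
$$
B_{w,f}(g,y)=B_{w,f}(g,q_l)=B_{w,f}\Big(g,\sum_{l'}q_{l'}\Big).
$$
So $\sum_lq_l$ is a compatible fit. In the conditional expectation defining $q_l$, the joint law of $S$ and the other components does not depend on $b$. Therefore $\|q_l\|_{\rm sp}\le1$, and $\|h\|_{\rm sp}\le k$.

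*Part 3.* Take a basis $I$ and a state $j\notin I$, and write $x_j=\sum_{i\in I}c_ix_i$. Some $c_i$ is nonzero. Exchanging $i$ and $j$ expresses $x_i$ with coefficients of norm
$$
\Big(1+\sum_{l\ne i}|c_l|\Big)\Big/|c_i|.
$$
One of these two expansions has norm at least $1$. So $\chi\ge1$, and $\chi$ is attained with $j\notin I$. If $\chi=1$, the two expansions force $|c_i|=1$ and $c_l=0$ for $l\ne i$, which is the stated structure. That structure clearly has $\chi=1$.

It remains to show $C(\mathcal F)\ge1+\chi$. Choose $I$ and $j\notin I$ attaining $\chi$. Let $y(s,1)-y(s,0)$ equal $1$ at $j$, equal $-\operatorname{sign}c_i$ at $i\in I$, and vanish elsewhere. Since $x_j\ne0$, we can choose $f$ with $\pi_f(j,0)$ arbitrarily close to $1$. With $f$ fixed, let $w$ have full support and tend to the uniform distribution on $I$. By (6), the fit tends to the interpolant on $I$, so $\theta^\top x_j\to-\chi$. The gap of $y-h$ at state $j$ then tends to $\pi_f(j,0)(1+\chi)$. ∎

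At a policy $\pi_f$, stationarity says that zero is a compatible fit of $Q_{\pi_f}$. The difficulty lies with boundary policies, where the covariance no longer sees the actions of probability zero. We handle them with an entropy perturbation, used only in the proof. Let $\mathcal H_w(\mu)=-\sum_{s,a}w(s)\mu(s,a)\log\mu(s,a)$.

**Lemma 5.** *Let $w$ be covering, let $\Psi$ be Lipschitz on $\Pi$, and let $\tau>0$. Every local maximizer of $\Psi+\tau\mathcal H_w$ on $\Pi_{\mathcal F}$ equals $\pi_f$ for some $f\in\mathcal F$.*

*Proof.* We first recall the standard description of the closure of an exponential family (Barndorff-Nielsen, 1978). Let $\mu=\lim_n\pi_{f_n}$, and let $\mathcal A_s$ be the support of $\mu(s)$. Let $D$ be the linear map on $\mathcal F$ that lists the differences $f(s,a)-f(s,b)$ for all $s$ and all $a,b\in\mathcal A_s$.

The vectors $Df_n$ converge to the corresponding log-ratios of $\mu$. Applying a linear right inverse of $D$ on its range gives $h_n\to f$ in $\mathcal F$ with $Dh_n=Df_n$. Thus $\mu(s)$ is $\pi_f(s)$ conditioned on $\mathcal A_s$. If $\mu$ has full support, then $\mu=\pi_f$.

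Suppose it does not. The function $(f_n-h_n)(s,\cdot)$ is constant on $\mathcal A_s$, and this constant exceeds its other values by amounts tending to infinity. Take $g=f_n-h_n$ for one large $n$. Then
$$
\pi_{f+ug}(s)=(1-m_s)\mu(s)+m_s\nu_s,
$$
where $\nu_s$ is supported outside $\mathcal A_s$, with $m_s=0$ if $\mathcal A_s=\mathcal A$. The numbers $m_s$ are constant on cells, and $m=\max_sm_s$ is positive and tends to zero as $u\to\infty$.

The entropy of such a mixture is at least $1-m_s$ times that of $\mu(s)$, plus $m_s\log(1/m_s)$. Writing $\underline w>0$ for the smallest mass of a cell, we get
$$
\mathcal H_w(\pi_{f+ug})-\mathcal H_w(\mu)\ge\underline w\,m\log(1/m)-m\log|\mathcal A|.
$$
Since $\Psi$ changes by $O(m)$, the policy $\mu$ is not a local maximizer. ∎

*Proof of Theorem 3.* Suppose $B_{w,f}(g,R)=0$ for all $g\in\mathcal F$. Then $-h$ is a compatible fit of $R-h$ for each $h\in\mathcal F$. By homogeneity,
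$$
\operatorname{gap}(R,\pi_f)\le C(\mathcal F)\inf_{h\in\mathcal F}\|R-h\|_{\rm sp}. \tag{7}
$$

Let $\pi$ be stationary and put $w=\eta_\pi$, which is covering. Functions constant on cells satisfy $\|x\|_\infty\le\|x\|_w/\sqrt{\underline w}$, and all policies in $\Pi_{\mathcal F}$ are such functions. Fix $\delta>0$. By stationarity and (3), there is $\beta\in(0,\delta]$ such that
$$
\langle Q_\pi,\mu-\pi\rangle_w\le\delta\|\mu-\pi\|_w\quad\text{on}\quad U=\{\mu\in\Pi_{\mathcal F}:\|\mu-\pi\|_w\le\beta\}.
$$
Set $\tau=\delta\beta/\log|\mathcal A|$, and maximize over the compact set $U$ the function
$$
\Phi(\mu)=\langle Q_\pi,\mu-\pi\rangle_w-\frac{3\delta}{\beta}\|\mu-\pi\|_w^2+\tau\mathcal H_w(\mu).
$$
If $\|\mu-\pi\|_w=\beta$, then $\Phi(\mu)\le-\delta\beta<0\le\Phi(\pi)$. So any maximizer is a local maximizer on $\Pi_{\mathcal F}$. By Lemma 5, it is some $\pi_f$.

Differentiating $\Phi(\pi_{f+ug})$ at $u=0$ gives $B_{w,f}(g,R)=0$ for all $g\in\mathcal F$, where
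$$
R=Q_\pi-E-\tau f,\qquad E=\frac{6\delta}{\beta}(\pi_f-\pi),\qquad\|E\|_{\rm sp}\le\frac{12\delta}{\sqrt{\underline w}}.
$$
Also $\operatorname{gap}(f,\pi_f)\le\log|\mathcal A|$, because $\log\sum_ae^{f(s,a)}$ equals $f(s,\pi_f)$ plus the entropy of $\pi_f(s)$. Subadditivity and (7) give
$$
\operatorname{gap}(Q_\pi,\pi_f)\le C(\mathcal F)\big(\epsilon(\pi)+\|E\|_{\rm sp}\big)+\|E\|_{\rm sp}+\delta\beta .
$$
As $\delta\to0$ we have $\pi_f\to\pi$. Hence $\operatorname{gap}(Q_\pi,\pi)\le C(\mathcal F)\epsilon(\pi)$, and (4) proves the upper bound.

For the converse, take $f,w,y,h$ from the definition of $C(\mathcal F)$ with $\operatorname{gap}(y-h,\pi_f)>c$. Make every state absorbing, and set $r=y-h$ and $\rho=w$. For every $\mu$, the difference $Q_\mu-r$ depends only on the state, so $\epsilon(\mu)\le1$. Moreover,
$$
(1-\gamma)\|V^*-V_{\pi_f}\|_\infty=\operatorname{gap}(r,\pi_f)>c.
$$
To check stationarity, let $\mu\in\Pi_{\mathcal F}$ be close to $\pi_f$. It has full support, so $\mu=\pi_{f+g}$ for some $g\in\mathcal F$. Taking log-ratios shows $\|g\|_{\rm sp}=O(\|\mu-\pi_f\|_2)$. Therefore
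$$
\langle\nabla J(\pi_f),\mu-\pi_f\rangle=B_{w,f}(g,r)+O(\|g\|_{\rm sp}^2)=O(\|\mu-\pi_f\|_2^2).\qquad∎
$$

## 5 Approximation via policy gradient with arbitrary architectures

Now let $\mathcal F$ be any architecture, for instance a family of neural networks.

**Switching directions.** For $f\in\mathcal F$, let $a_f(s)$ be the maximizer of $f(s,\cdot)$ with the smallest index. Put $\Delta_f(s,a)=f(s,a_f(s))-f(s,a)$. The *switch* with parameters $(f,t)\in\mathcal F\times\mathbb R$ is the map
$$
\sigma(s,a)=\begin{cases}a_f(s)&\text{if }\Delta_f(s,a)>t,\\ a&\text{otherwise.}\end{cases}
$$
Let $\sigma\pi$ be the policy that draws $a\sim\pi(s)$ and plays $\sigma(s,a)$. Define the stationarity gap
$$
G(\pi)=\max_\sigma\ \langle\nabla J(\pi),\sigma\pi-\pi\rangle .
$$
Large thresholds leave $\pi$ unchanged, so $G\ge0$. Negative thresholds give the usual Frank–Wolfe directions toward greedy policies.

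**Quality of stationary points.**

**Theorem 6 (Arbitrary architectures).**

1. *Suppose every cell has $\rho$-mass at least $\underline\rho>0$, and $\pi$ is constant on cells. Then*
$$
J(\pi^*)-J(\pi)\le(1-\gamma)\|V^*-V_\pi\|_\infty\le2\epsilon(\pi)+\frac{G(\pi)}{(1-\gamma)\underline\rho}.
$$
2. *For any $\pi\in\Pi$ and any $K$ with $\eta_{\pi^*}\le K\eta_\pi$,*
$$
J(\pi^*)-J(\pi)\le2\epsilon_K(\pi)+K\,G(\pi).
$$

For $\mathcal F=\mathcal Q_\phi$, switches map $\Pi_\phi$ into itself. Stationary points on $\Pi_\phi$ therefore have $G(\pi)=0$, and part 1 again gives Theorem 1. The converse in Theorem 3, applied to a nontrivial aggregation with two actions, shows that the constant $2$ in the maximum-norm bound is optimal for every $\gamma$.

If $\eta_{\pi^*}\le\kappa\rho$, part 2 applies with $K=\kappa/(1-\gamma)$ and gives (2). It also tolerates large errors at rarely visited states. By (5), an error measured in $L^p(\eta_\pi)$ is multiplied by at most $2K^{1/p}$, simultaneously for all $p$. The case $p=1$ has the scaling of (1), and the maximal error has the scaling of Theorem 1.

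*Proof of Theorem 6.* Fix $f\in\mathcal F$ and $t\ge0$, with switch $\sigma$. Write $e=e_{\pi,f}$ and
$$
u(s)=\sum_a\pi(s,a)\big(\Delta_f(s,a)-t\big)_+,\qquad z(s)=(e(s)-t)_+ .
$$
At state $s$, any difference between two action values under $Q_\pi$ is within $e(s)\le t+z(s)$ of the same difference under $f$.

A replaced action thus gains at least $\Delta_f(s,a)-t-z(s)$, and an action left alone gains zero. Averaging over $a\sim\pi(s)$ gives
$$
Q_\pi(s,\sigma\pi)-V_\pi(s)\ge u(s)-z(s).
$$
By (3), it follows that
$$
\mathbb E_{\eta_\pi}u\le G(\pi)+\mathbb E_{\eta_\pi}z. \tag{8}
$$
The same comparison gives $\max_bQ_\pi(s,b)-Q_\pi(s,a)\le\Delta_f(s,a)+t+z(s)$. Averaging again,
$$
\max_bQ_\pi(s,b)-V_\pi(s)\le2t+u(s)+z(s). \tag{9}
$$

For part 1, take $t=\max_se(s)$, so that $z=0$. The function $u$ is nonnegative and constant on cells, and each cell has $\eta_\pi$-mass at least $(1-\gamma)\underline\rho$. So (8) gives $u\le G(\pi)/((1-\gamma)\underline\rho)$ everywhere. Combine this with (9) and (4), and take the infimum over $f$.

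For part 2, use (3), (9), the nonnegativity of $u+z$, and then (8):
$$
J(\pi^*)-J(\pi)\le2t+\mathbb E_{\eta_{\pi^*}}(u+z)\le2t+K\,\mathbb E_{\eta_\pi}(u+z)\le2\big(t+K\,\mathbb E_{\eta_\pi}z\big)+K\,G(\pi).
$$
Take the infimum over $f$ and $t$. ∎

**Convergence with sampled gradients.** For the rest of this section, assume $r\in[0,1]$ and write $H=1/(1-\gamma)$.

> **Algorithm 1 (Policy gradient with switches).** The inputs are a stepsize $\alpha\in(0,1]$ and a batch size $n$. Start from the uniform policy $\pi_0$. For $k=0,1,\dots$:
>
> 1. Draw $n$ independent triples $(S_i,A_i,Y_i)$. Here $S_i\sim\eta_{\pi_k}$, the action $A_i$ is uniform and independent of $S_i$, and $Y_i\in[0,H]$ has conditional mean $Q_{\pi_k}(S_i,A_i)$.
> 2. Choose a switch $\sigma_k$ that maximizes $\hat D(\sigma)=\frac{|\mathcal A|}{n}\sum_iY_i\,(\sigma\pi_k-\pi_k)(S_i,A_i)$.
> 3. Set $\pi_{k+1}=(1-\alpha)\pi_k+\alpha\,\sigma_k\pi_k$.

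One trajectory from $\rho$ supplies a triple. Let $\tau,\tau'$ be independent, each equal to $j\ge0$ with probability $(1-\gamma)\gamma^j$. Follow $\pi_k$ for $\tau$ steps to reach $S_i$, play $A_i$, and resume $\pi_k$. Let $Y_i$ be $H$ times the reward at time $\tau+\tau'$.

The policy $\pi_T$ is stored as a list of $T$ switches. To act, draw a uniform action and apply each switch in turn with probability $\alpha$.

Let $\Gamma(n)$ be the largest number of distinct restrictions of switches to a set of at most $n$ states. For finite $\mathcal F$, we have $\Gamma(n)\le|\mathcal F|(n|\mathcal A|+1)$. For $d$ linear features, a restriction is determined by the signs of at most $2n|\mathcal A|^2$ linear forms in $(\theta,t)$, so $\log\Gamma(n)=O(d\log(n|\mathcal A|))$.

**Theorem 7.** *Suppose $\eta_{\pi^*}\le\kappa\rho$, and let $K=\kappa H$. Suppose $\epsilon_K(\pi)\le\bar\epsilon$ for every policy that Algorithm 1 can generate. Then*
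$$
J(\pi^*)-\mathbb EJ(\pi_T)\le2\bar\epsilon+e^{-\alpha T/K}+2\alpha KH^2+2KH|\mathcal A|\sqrt{\frac{2\log\Gamma(n)}n}.
$$

By (5), any bound on the maximal errors serves as $\bar\epsilon$. With $d$ linear features, regret $2\bar\epsilon+\delta$ is therefore reached with a number of samples polynomial in $d$, $|\mathcal A|$, $\kappa$, $H$ and $1/\delta$. None of these quantities multiplies $\bar\epsilon$.

*Proof.* Condition on $\pi_k$, and let $D(\sigma)=\langle\nabla J(\pi_k),\sigma\pi_k-\pi_k\rangle$. Then $\hat D(\sigma)$ averages independent unbiased estimates of $D(\sigma)$, each at most $H|\mathcal A|$ in absolute value. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$
\mathbb E\max_\sigma\big(\hat D(\sigma)-D(\sigma)\big)\le\zeta:=2H|\mathcal A|\sqrt{2\log\Gamma(n)/n}.
$$
Since $\mathbb E\hat D(\sigma_k)\ge G(\pi_k)$, we obtain $\mathbb ED(\sigma_k)\ge G(\pi_k)-\zeta$.

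The identity $\eta_\mu-\eta_\pi=\gamma\eta_\pi(P_\mu-P_\pi)(I-\gamma P_\mu)^{-1}$ gives $\|\eta_{\pi_{k+1}}-\eta_{\pi_k}\|_1\le2\alpha H$. Also $|Q_{\pi_k}(s,\pi_{k+1})-V_{\pi_k}(s)|\le\alpha H$. Hence (3) yields
$$
J(\pi_{k+1})\ge J(\pi_k)+\alpha D(\sigma_k)-2\alpha^2H^2 .
$$
Put $x_k=J(\pi^*)-\mathbb EJ(\pi_k)-2\bar\epsilon$. Theorem 6 gives $\mathbb EG(\pi_k)\ge x_k/K$, so
$$
x_{k+1}\le(1-\alpha/K)x_k+\alpha\zeta+2\alpha^2H^2 .
$$
Iterating from $x_0\le1$ proves the claim. ∎

## 6 Why are switches needed? Two lower bounds

Without switches, a large gain at a rarely visited state can be blocked by small losses at frequently visited states where the actions are nearly tied. A threshold leaves those states alone. The first result shows that this blocking can cost a full factor of the horizon, even with a uniform initial distribution. It applies both to softmax policy gradient and to conservative policy iteration over greedy policies.

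**Theorem 8.** *For every $\gamma$, there are a three-state MDP with uniform $\rho$ and a linear architecture $\mathcal F$ with the following properties.*

1. *Every $\mu\in\Pi$ has $\epsilon(\mu)\le2(1-\gamma)$.*
2. *Some $\pi\in\Pi_{\mathcal F}$ is stationary on the convex hull of $\Pi_{\mathcal F}$ and the greedy policies of $\mathcal F$, yet $J(\pi^*)-J(\pi)\ge1/4$.*

By Theorem 6, every policy with $G=0$ in this MDP has regret at most $4(1-\gamma)$.

*Proof.* Let $\xi=1-\gamma$, $\mathcal S=\{0,\xi,1\}$ and $\mathcal A=\{0,1\}$. From $(s,a)$, the next state is $1$ with probability $as$, and is otherwise uniform on $\{0,\xi\}$. Action $0$ earns nothing, while
$$
r(0,1)=\xi,\qquad r(\xi,1)=-\xi,\qquad r(1,1)=1 .
$$
Let $\mathcal F$ consist of the functions that are affine in $s$ for each action. Expected continuation values always belong to $\mathcal F$, and $r$ is within $2\xi$ of the function $as$ in $\|\cdot\|_{\rm sp}$. This proves property 1.

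Let $\pi$ play action $1$ at state $0$ only. It is the unique greedy policy of $a(\xi/2-s)$, so it lies in $\Pi_{\mathcal F}$. Under $\pi$, the next state is always uniform on $\{0,\xi\}$. Thus $\eta_\pi(1)=\xi/3$, both other states have occupancy at least $1/3$, and $V_\pi(s)=r(s,\pi)+\gamma/2$. It follows that
$$
Q_\pi(s,1)-Q_\pi(s,0)=r(s,1)-\gamma\xi s/2 .
$$
For a policy $\mu$, write $p_s=\mu(s,1)$. By (3),
$$
\langle\nabla J(\pi),\mu-\pi\rangle\le\frac\xi3\,(p_0-1-p_\xi+p_1).
$$
For softmax and greedy policies, $p_s$ is monotone in $s$, so $p_\xi\ge\min(p_0,p_1)\ge p_0+p_1-1$. The inequality $p_\xi\ge p_0+p_1-1$ passes to the closed convex hull, which proves stationarity.

Finally, $V^*(1)\ge1/\xi$ and $V_\pi(1)=\gamma/2$. Hence $J(\pi^*)-J(\pi)\ge(1-\gamma\xi/2)/3\ge1/4$. ∎

One might instead look for a better smooth parameterization of fixed size. The next result shows that a dimension-free constant in the maximum-norm bound would require exponentially many parameters. It uses nearly orthogonal features, as in Du et al. (2020) and Lattimore et al. (2020).

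**Theorem 9.** *Let $N\ge2$ and $\delta\in(0,1)$. There is a linear architecture on $N$ states and two actions, of dimension at most $d=\lceil4\delta^{-2}\log N\rceil$, with the following property. Let $\theta\mapsto\pi^\theta\in\Pi$ be differentiable on an open subset of $\mathbb R^p$, where $p<N$. For every $\theta$ and $\gamma$, some MDP with $\rho$ of full support satisfies*
$$
\sup_{\mu\in\Pi}\epsilon(\mu)\le2\delta,\qquad\nabla_\theta J(\pi^\theta)=0,\qquad(1-\gamma)\|V^*-V_{\pi^\theta}\|_\infty\ge\tfrac12 .
$$

*Proof.* Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some distinct pair has $|x_s^\top x_{s'}|>\delta$ is at most $N(N-1)e^{-d\delta^2/2}<1$. Fix vectors with no such pair, and let $\psi(s,a)=ax_s$ for $a\in\{0,1\}$.

Since $p<N$, there is a nonzero vector $z$ with $\sum_sz_s\nabla_\theta\pi^\theta(s,1)=0$. Choose $j$ with $z_j\ne0$. Replacing $z$ by $-z$ if necessary, arrange that $z_j>0$ exactly when $\pi^\theta(j,1)\le1/2$.

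Make every state absorbing, and set
$$
r(s,0)=0,\qquad r(j,1)=\operatorname{sign}z_j,\qquad r(s,1)=\delta\operatorname{sign}z_s\quad(s\ne j).
$$
Let $\rho(s)$ be proportional to $z_s/r(s,1)$ where $z_s\ne0$, and to $1$ elsewhere. Then $\rho(s)r(s,1)$ is proportional to $z_s$, so $\nabla_\theta J(\pi^\theta)=0$.

For every $\mu$, the difference $Q_\mu-r$ depends only on the state. The function $(\operatorname{sign}z_j)\,x_j^\top\psi$ therefore shows that $\epsilon(\mu)\le2\delta$. At state $j$, the policy plays the worse action with probability at least $1/2$, at a cost of $1$ per period. ∎

## 7 Conclusion

State aggregation is not needed for stationary points of the policy gradient objective to have guarantees free of horizon and mismatch factors. Every linear architecture has such a guarantee, and the rigidity of its features is measured exactly by $C(\mathcal F)$. Aggregated policies have the further property of being closed under switches. Supplying those directions gives the constant $2$ for any architecture.

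Two questions remain. The maximization over switches is a cost-sensitive classification problem, and we have not shown that it can be solved efficiently. We also have no combinatorial formula for $C(\mathcal F)$ when there are more than two actions.
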